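# HITTING ONE OF SEVERAL WITNESSES IN KNOWLEDGE NETWORKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Can mastering more make a system harder to certify? In the witness networks of Anonymous (2027), order $\log t$ diagnostic pairs lead an evaluator to the one mastered witness among $t$ in order $\log t$ noisy queries. Knowledge spaces are closed under unions, however, and a system that masters several witnesses shows only the superposition of their diagnostic rows. We determine what this costs. When at most $d$ witnesses are mastered, hitting one within $q$ queries takes $\Theta_\eta(d\log(1+t/(dq)))$ pairs, uniformly in $d$, for $C\log^3t\le q\le t/2$. Down to the least possible order $q\asymp\log t$, the law holds within a factor $O(\log\log t)$, and within a constant when $d$ or $t/d$ is polylogarithmic. Over all unions, $m$ pairs leave a discovery cost $\Theta_\eta(t/(m+1)+\log t)$. Discovery still adds to confidence. The designs are superimposed codes of optimal length that can be read locally: they lead to one mastered witness after polylogarithmically many queries, however large $d$ is.

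## 1 INTRODUCTION

A mastered witness certifies every target it requires, so a second mastered witness looks like more evidence. It also brings its own prerequisites. If the evaluator was using the unmastered diagnostics to find the first witness, the second can erase the address.

Give $t=2^h$ witnesses their $h$-bit addresses as diagnostic rows. Anonymous (2027) shows that a single mastered witness is then found in order $h\log(h+1)$ queries, and that a linear code lowers this to order $h$. Now let the system master two witnesses with complementary addresses. Every diagnostic is mastered, and the search takes order $t$ queries. This state is the union of two favorable profiles, so every knowledge space that contains those profiles contains it too.

We ask how many diagnostics make the *unions* of favorable profiles cheap to certify. The answer has three parts.

- **What unions change.** Every linear table with $m$ pairs fails against about $\log_2m$ witnesses (Proposition 3.1). The reduction from testing to hitting survives (Theorem 3.2).
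- **What every table must pay.** With up to $d$ witnesses, $m$ pairs leave a cost of at least $(3t/16d)\,2^{-8m/d}$, even against randomized adaptive search (Theorem 4.3).
- **Which tables pay no more.** A superimposed code with order $d\log t$ pairs is too long to read in full. We construct codes that need only be read in a few places (Propositions 4.4 and 4.5). They give the resource law (Theorem 4.1).

The main technical contribution is the local reading, which holds for every set of witnesses and one fixed table. Hashed trees, expander links and peeling arguments are known ingredients; Appendix A discusses related work.

## 2 Model

We use the network of Anonymous (2027). A table $E:[t]\to\{0,1\}^m$, with $t\ge2$, defines a set $S$ of $k$ target roots, diagnostic roots $z_{j,0},z_{j,1}$ for $j\in[m]$, and witnesses $c_v$ for $v\in[t]$. Witness $c_v$ requires every target and every $z_{j,E(v)_j}$. A set of mastered nodes is *legal* if it contains the prerequisites of its members.

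A query returns the label of one node, flipped independently with a known probability $0<\eta<1/2$. A test is *$\delta$-correct* if, at every legal state, it stops almost surely and decides whether all of $S$ is mastered with error at most $\delta$. Put $a=\log(1/\delta)$. Hidden constants are absolute unless they carry the subscript $\eta$.

Let $T_z\subseteq[t]$ index the witnesses that require diagnostic $z$. For nonempty $A\subseteq[t]$, put
$$Z(A)=\{z:T_z\cap A\ne\varnothing\},\qquad I_A=S\cup Z(A)\cup\{c_v:v\in A\}.$$
The source's favorable profiles are the $I_{\{v\}}$, and the $I_A$ are their unions.

**Definition 2.1 (Discovery over unions).** For $1\le d\le t$, let $\mathcal H_d(E)$ be the least $q$ for which some policy, making at most $q$ diagnostic or witness queries, queries a mastered witness with probability at least $3/4$ at every $I_A$ with $1\le|A|\le d$. Let $m^*(t,d,q)$ be the least number of pairs in a table with $\mathcal H_d(E)\le q$.

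The cost $\mathcal H_d$ is nondecreasing in $d$. At $d=1$ it is the source's hitting cost, which is at least $\log_2(1+3t/4)$ for every table (Anonymous, 2027, Lemma G.1).

Our lower bounds use one consequence of the definition. For any set $Z$ of diagnostics, let $w_Z(v)$ be $4/3$ times the probability that the policy queries $c_v$ at the legal state $S\cup Z$. Write $w_Z(A)=\sum_{v\in A}w_Z(v)$. Coupled runs at $I_A$ and $S\cup Z(A)$ agree until a witness of $A$ is queried. Hence
$$w_Z([t])\le 4q/3\quad\text{for all }Z,\qquad w_{Z(A)}(A)\ge1\quad\text{for }1\le|A|\le d.\tag{1}$$

## 3 Unions change discovery

The optimal tables for one witness, grouped signatures and systematic codes, are linear. No short linear table tolerates many witnesses.

**Proposition 3.1 (Linear tables fail).** *Let $E:\mathbb F_2^h\to\mathbb F_2^m$ be linear and $r=\lceil\log_2(m+1)\rceil$. Then $\mathcal H_d(E)\ge3t/(4(r+1))$ for $d\ge r+1$. For the identity table, $\mathcal H_2(E)\ge3t/8$.*

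*Proof.* A nonzero coordinate of $E$ vanishes on $r$ random vectors with probability $2^{-r}$. Since $m2^{-r}<1$, there is a set $A=\{0,u_1,\dots,u_r\}$ on which every nonzero coordinate takes both values. All translates $u+A$ have the same diagnostics $Z$. Averaging $w_Z(u+A)\ge1$ over $u$ gives $(4q/3)|A|/t\ge1$. For the identity table, take $A=\{0,\mathbf 1\}$. ∎

This loss passes to testing. Let $\mathfrak D_d(E,k,\delta)$ be the infimum, over $\delta$-correct tests, of the largest expected cost at a profile $I_A$ with $1\le|A|\le d$.

**Theorem 3.2 (Discovery still adds to confidence).** *Uniformly over $E,k,d$ and $0<\delta\le1/4$,*
$$\mathfrak D_d(E,k,\delta)=\Theta_\eta(\min\{ka,\ \mathcal H_d(E)+a\}).$$

Appendix E adapts the source's proof for $d=1$. It remains to optimize $\mathcal H_d$ over tables.

## 4 Designing diagnostics for unions

**Theorem 4.1 (Resource law for unions).** *Fix $\eta$. There are $c,C>0$ such that, for all $1\le d\le t$ and $C\log t\le q\le t/2$, with*
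$$\Phi=d\log\Big(1+\frac t{dq}\Big),$$

*(a) $m^*(t,d,q)\ge c\,\Phi$;*

*(b) $m^*(t,d,q)\le C\,\Phi$ if $q\ge C\log^3t$;*

*(c) $m^*(t,d,q)\le C\,\Phi\,\log\Big(2+\dfrac{\log\min\{d,t/d\}}{\log q}\Big)$ in all cases.*

For $d\le t/q$, each possible witness takes its own share of the diagnostics. For larger $d$, the budget saturates at order $t/q$. If $d$ is polylogarithmic, $\Theta_\eta(d\log t)$ pairs are necessary and sufficient to recover the cost $\Theta_\eta(\log t)$ of a single witness.

**Corollary 4.2 (Cost at a fixed budget).** *Take infima over tables with at most $m$ pairs. For $d\le m$,*
$$\frac{3t}{16d}\,2^{-8m/d}\le\inf_E\mathcal H_d(E)\le C_\eta\Big(\frac td\,2^{-c_\eta m/d}+\log^3t\Big).$$
*For $d\ge\min\{m+1,t\}$, and in particular for the family of all unions,*
$$\inf_E\mathcal H_d(E)=\Theta_\eta\Big(\frac t{m+1}+\log t\Big).$$

Closing the favorable family under unions thus turns the source's ambiguity term $t/2^m$ into $t/(m+1)$.

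### 4.1 The converse for all tables

**Theorem 4.3 (Peeling bound).** *Every table with $m$ pairs satisfies $\mathcal H_d(E)\ge\frac{3t}{16d}2^{-8m/d}$.*

Counting diagnostic patterns gives an exponent of order $m$, not $m/d$, because the policy needs to find only one witness. We therefore make it find them all, deleting each in turn. Recording when each diagnostic switches off would cost order $m\log d$ bits. If a random half of the witnesses is revealed, two bits per diagnostic suffice.

*Proof.* Put $Q=4\mathcal H_d(E)/3$ and take the weights in (1). Entropies are in bits.

*Peeling.* Let $A=A_1$ be a uniform $d$-subset of $[t]$. For $i=1,\dots,d$, put $w_i=w_{Z(A_i)}$, draw $v_i\in A_i$ with probability $p_i=w_i(v_i)/w_i(A_i)$, and set $A_{i+1}=A_i\setminus\{v_i\}$. Write $\pi=(v_1,\dots,v_d)$. Independently of $\pi$ given $A$, let $R$ be a uniform subset of $A$.

*Counters.* For each diagnostic $z$, list $T_z\cap A$ in the order $\pi$. Let $Y_z$ be the length of the final run of elements outside $R$. Then $\mathbb P(Y_z\ge j)\le2^{-j}$, so $\mathbb EY_z\le1$. Comparison with the law $2^{-j-1}$ on $j\ge0$ gives $H(Y_z)\le2$. Thus $Y=(Y_z)$ has entropy at most $4m$.

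The data $R,Y,v_1,\dots,v_{i-1}$ determine $Z(A_i)$. Indeed, put $R_i=R\setminus\{v_1,\dots,v_{i-1}\}$. If $T_z$ meets $R_i$, then $z\in Z(A_i)$. Otherwise all remaining members of $T_z\cap A$ belong to the final run. In that case $z\in Z(A_i)$ exactly when fewer than $Y_z$ members of that run have been peeled.

*Prediction.* The same data therefore determine the subprobability vector
$$G_i(v)=\frac{w_i(v)\mathbf 1\{v\in R_i\}}{2w_i(R_i)}+\frac{w_i(v)}{2Q},$$
whose first term is omitted if $w_i(R_i)=0$. If $v_i\in R$, then $G_i(v_i)\ge p_i/2$, because $R_i\subseteq A_i$. If $v_i\notin R$, then $G_i(v_i)\ge p_i/(2Q)$, because $w_i(A_i)\ge1$. Gibbs' inequality gives
$$H(\pi\mid R,Y)\le\mathbb E\sum_i\log_2\frac1{G_i(v_i)}\le H(\pi\mid A)+d+\frac d2\log_2Q.$$
Since $\pi$ determines $A$, we have $H(\pi\mid R)=H(A\mid R)+H(\pi\mid A)$. Hence
$$H(A\mid R)\le4m+d+\frac d2\log_2Q.$$
Given $R$ with $d-|R|=b$, the set $A$ is uniform among $\binom{t-d+b}b\ge(t/d)^b$ choices. So $H(A\mid R)\ge\frac d2\log_2(t/d)$, and $Q\ge\frac t{4d}2^{-8m/d}$. ∎

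### 4.2 Matching designs

A *pool* is a subset of $n$ items. It is *lit* by $A\subseteq[n]$ if it meets $A$, and a *read* returns this indicator with fresh noise. Pools give diagnostics as follows. Split the witnesses evenly into $n$ cells, and let $E(v)_j=1$ when the cell of $v$ belongs to pool $j$. Then $z_{j,1}$ is mastered exactly when the occupied cells light pool $j$.

Call a reading procedure a *sampler* for $A$ if there is an event $\mathcal G$ of probability at least $3/4$ on which its output lies in $A$, and $\mathbb P(\mathcal G,\ \text{output}=v)\le2/|A|$ for every $v$. In both propositions below, $1\le d\le n$ and $g=\log_2(4+4n/d)$.

**Proposition 4.4 (Local sampling).** *For $q\ge\log_2(4n)$, there are*
$$O\Big(dg\,\log\Big(2+\frac{\min\{\log d,\ g\}}{\log q}\Big)\Big)$$
*pools and a procedure with $O_\eta(q)$ reads that is a sampler for every $A$ with $1\le|A|\le d$.*

Each item is named by a walk on an expander. The reader guesses one vertex of some member's walk, and the pools extend each known segment to a segment four times as long. Once segments carry $\log d$ fresh bits, they can afford to store one another outright. A segment shared by two members can make a lookup fail, but cannot switch the reader from one member to the other (Appendix B).

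**Proposition 4.5 (Optimal length).** *There are $O(dg)$ pools and a procedure with $O_\eta(\log n+g^3)$ reads that, for every $A$ with $1\le|A|\le d$, outputs a list of $O(g^3)$ items meeting $A$ with probability at least $3/4$.*

Here the items are the leaves of a hashed binary tree, in which only $O(dg)$ nodes appear occupied. A search from the root might visit them all. We instead start at a depth where about $d/(g\log g)$ nodes are occupied. At that reduced sparsity we can afford a sampler at every depth, and the subtree below a sampled node is small on average (Appendix C). Appendix D assembles the law.

## 5 Where the law stops

For $q$ between orders $\log t$ and $\log^3t$, when both $d$ and $t/d$ are superpolylogarithmic, our bounds can differ by a factor $O(\log\log t)$. We do not know whether this factor is needed. We also determine the budget only up to constants, so the constant in the exponent of Corollary 4.2 remains open. At $d=1$ the source's law is finer.

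**Scope.** The tables exist by probabilistic arguments, and their constants are large. Cost counts queries, not computation. The table is fixed before the witnesses are chosen, and the noise is fresh.

## A Related work

**Knowledge networks.** Anonymous (2027) introduces the model and solves the case $d=1$. That paper also treats several witnesses without diagnostics, and observes that diagnostics are useless when all of them are mastered. It does not optimize tables for unions.

**Finding one defective.** Identifying one member of a union is the single user tracing problem of Csűrös & Ruszinkó (2005), whose rate Alon & Asodi (2006) settled. Bshouty & Haddad-Zaknoon (2023) obtain the length $\Theta(d\log(n/d))$ when $d$ is known within a constant factor. These decoders receive every outcome. A random design that need only succeed on each fixed set can be much shorter (Bshouty, 2026), but a knowledge network is not redrawn for each system.

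**Peeling.** Encoding a set by repeatedly extracting and deleting a member is the method of Kapralov et al. (2017). The preprint *Equal unions with prescribed group sizes* (2026) also describes a search that watches a union while deleting members. Many disjoint sets with one union obstruct short lists, so such results are close relatives of Theorem 4.3. We claim no priority for peeling itself.

**Fast decoding.** The hashed tree in Appendix C is due to Cheraghchi & Nakos (2020) and Price & Scarlett (2020), and the former bound its false nodes for all sets. Appendix B borrows hashing from Bloom (1970) and expander links between fragments from Gilbert et al. (2017) and Larsen et al. (2016). It detects collisions by constant weight patterns, as do Guruswami & Wang (2023). Recursion on the length of names gives a similar doubly logarithmic overhead in Ngo et al. (2011). These works recover all or most of the support. We know of no earlier design of optimal length that finds one member of every $d$-set from polylogarithmically many outcomes.

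| Setting | Known | Here |
|---|---|---|
| One witness (Anonymous, 2027) | ambiguity $t2^{-m}$ | $(t/d)2^{-\Theta(m/d)}$ for $d\le m$, down to $\log^3t$ |
| Naming one defective (Alon & Asodi, 2006; Bshouty & Haddad-Zaknoon, 2023) | optimal length, all outcomes read | $O(\log n)$ noisy reads with bounded error, length within $O(\log\log d)$ of optimal |
| Lists at optimal length (Cheraghchi & Nakos, 2020) | $O(dg)$ reads list all defectives | $O(\log n+g^3)$ noisy reads give a short list containing one |
| Unrestricted sets (Katona, 2011) | $n$ tests in one round, order $\sqrt n$ in two, deterministic | $\Theta_\eta(t/(m+1)+\log t)$ at every budget, randomized and noisy |

Table 1: The results next to their closest predecessors.

## B Proof of the local sampler

### B.1 Tools

Put $g_s=\log_2(4+4n/s)\ge2$. At most $2^{sg_s}$ subsets of $[n]$ have size at most $s$.

**Lemma B.1 (Size verdicts).** *For every integer $s\ge1$ there are $O(sg_s)$ pools with the following property. For every $A$ and $0<\beta\le1/2$, $O_\eta(\log(1/\beta))$ reads produce one of the statements "$|A|<s$" and "$|A|>s/32$", and the statement produced is true with probability at least $1-\beta$.*

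*Proof.* Put each item in each of $\lceil32sg_s\rceil$ pools independently with probability $1-2^{-3/s}$. A set of size $s$ lights a pool with probability $7/8$. A set of size at most $s/32$ does so with probability at most $1/8$. By Hoeffding's inequality and a union bound, some choice of pools has lit fraction at least $3/4$ for all sets of the first kind, hence for their supersets, and at most $1/4$ for all sets of the second kind. Read uniformly random pools and take the majority. ∎

**Expanders.** For every square $N$ there is an 8-regular multigraph on $N$ vertices whose transition matrix has norm at most $5\sqrt2/8$ on vectors orthogonal to the constants (Hoory et al., 2006, Theorem 8.2). Its $6L$-th power, denoted $X(N,L)$, has degree $2^{18L}$ and corresponding norm at most $2^{-L}$. We need two standard consequences.

First, let $(x_i)$ be a stationary walk on $X(N,L)$, and let $|B_i|\le\beta N$ with $\beta\le2^{-L}$. For every nonempty finite set $U$ of times,
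$$\mathbb P(x_i\in B_i\text{ for all }i\in U)\le\beta\,2^{-(L-1)(|U|-1)}.\tag{2}$$
Indeed, each positive power of the transition matrix is the averaging matrix plus a matrix of norm at most $2^{-L}$. Its submatrix on $B_i\times B_{i'}$ therefore has norm at most $2^{1-L}$.

Second, deleting at most $N/64$ vertices from $X(N,7)$ leaves a component with at least $62N/64$ vertices. Otherwise the remaining components could be grouped into two sets of size at least $N/64$ with no edge between them. The expander mixing lemma bounds the geometric mean of two such sizes by $N/128$.

**Codes.** By the Gilbert–Varshamov bound, for every $r$ there is a binary code of length $r$ and distance at least $r/4$ with at least $2^{r/6}$ words.

### B.2 Pools for one size

We first handle all sets with $s/64<|A|\le s$. Put
$$\varepsilon=2^{-20},\qquad L=8/\varepsilon+\big\lceil\min\{g_s,\tfrac12\log_2q\}\big\rceil.$$
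Let $D$ and $N$ be the least powers of four with $\varepsilon LD\ge12g_s$ and $N\ge s2^L$. Since $g_s\le2q$,
$$LD=O(g_s)=O(q),\qquad L2^L=O(q),\qquad D=O(4^L).\tag{3}$$
Give each item $v$ an independent stationary walk $x_1(v),\dots,x_D(v)$ on $X(N,L)$.

**Blocks.** Let $J\ge0$ be least such that $4^JL\ge\log_2s$ or $4^J=D$. The *blocks* are the aligned intervals of $[D]$ of lengths $1,4,\dots,4^J$. The longest are *top blocks*. Every other block lies in a parent four times as long. Join the top blocks by the constant degree graph $\Gamma=X(D/4^J,7)$.

The *key* of $v$ at block $b$ is its walk restricted to $b$. Its *payload* at $b$ is its key at the parent or, if $b$ is a top block, its keys at all neighbors in $\Gamma$.

Given the key, there are $2^{O(|b|L)}$ possible payloads. Below the top this follows from the degree of $X(N,L)$. If there are several top blocks, then $|b|L\ge\log_2s$ for each, so each neighbor has at most $N2^{18|b|L}=2^{O(|b|L)}$ keys. If there is only one, its payload is determined by its key.

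Choose an absolute integer $C_0\ge2$ large enough, and put $r_b=C_0|b|L$. For each block and key, encode the possible payloads injectively in a code of length $r_b$ and distance at least $r_b/4$.

**Pools.** For each block $b$ and each $j\in[r_b]$, create a row of $2^{128}s$ pools. Let $\varphi_{b,j}$ be an independent uniformly random map from pairs (key, bit) to this row. An item with key $y$ and codeword $c$ at $b$ joins the pool $\varphi_{b,j}(y,c_j)$ for every $j$.

Each of the $J+1$ block lengths takes $O(sLD)=O(sg_s)$ pools, and $4^J=O(1+\min\{\log s,g_s\}/L)$. Either $L\ge g_s$ or $L\ge\frac12\log_2q$. The total number of pools is therefore
$$O\Big(sg_s\log\Big(2+\frac{\min\{\log s,\ g_s\}}{\log q}\Big)\Big).\tag{4}$$

Fix $A$. An argument of $\varphi_{b,j}$ is *used* if a member of $A$ joins a pool through it. Call $(b,y)$ *eligible* if $y$ is the key of exactly one member at $b$, or if $|b|=1$ and $y$ is the key of no member. An eligible pair is *jammed* if more than $r_b/32$ of the $2r_b$ values $\varphi_{b,j}(y,e)$ have an unused argument and are lit.

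**Lemma B.2 (One choice serves all sets).** *The walks and maps can be fixed so that the following hold for every $A$ with $|A|\le s$.*

1. *At most $\varepsilon sD$ pairs $(v,i)\in A\times[D]$ have $x_i(v)=x_i(v')$ for another $v'\in A$.*
2. *The sum of $|b|$ over jammed pairs $(b,y)$ is at most $\varepsilon sD$.*
3. *At most $\varepsilon s$ items of $[n]$ have a walk that agrees with another item's walk in at least $D/2$ positions.*

*Proof.* (1) Order $A$, and call $(v,i)$ a repeat if $x_i(v)=x_i(v')$ for an earlier $v'$. A violation gives at least $\varepsilon sD/2$ repeats. Expose the walks in order. By (2), any $u$ prescribed pairs are all repeats with probability at most $2^{-(L-1)u}$. Since $\varepsilon L\ge8$, a violation has probability at most
$$2^{sD-(L-1)\varepsilon sD/2}\le2^{-\varepsilon LsD/4}\le2^{-3sg_s}.$$

(2) Condition on the walks and on the values at used arguments. This fixes the lit pools, at most $s$ in each row. The eligible pairs are now jammed independently, each with probability at most $2^{2r_b}(2^{-128})^{r_b/32}=2^{-2r_b}$. There are at most $(2s+N)D$ of them. If $W$ is the sum of $r_b$ over jammed pairs, then
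$$\mathbb E\,2^W\le\prod_{(b,y)}(1+2^{-r_b})\le\exp\big((2s+N)D\,2^{-2L}\big)\le e^{sD}.$$
A violation forces $W\ge\varepsilon LsD$, which has probability at most $e^{sD}2^{-\varepsilon LsD}\le2^{-3sg_s}$.

(3) Apply (2) with $\beta=1/N$. Two walks agree in at least $D/2$ positions with probability at most
$$2^DN^{-1}2^{-(L-1)(D/2-1)}\le s^{-1}2^{-LD/4}.$$
Since $n\le s2^{g_s}$, the expected number of items involved is at most $s2^{2g_s-3g_s/\varepsilon}\le\varepsilon s/4$. So (3) fails with probability at most $1/4$.

After a union bound over $A$, the total failure probability is at most $2\cdot2^{-2sg_s}+1/4<1$. ∎

### B.3 Reading the pools

A *lookup* of $(b,y)$ reads the $2r_b$ pools $\varphi_{b,j}(y,e)$, each by a majority vote with error at most $p$. The absolute constant $p$ is chosen below. The *pattern* of a codeword $c$ has ones at the positions $(j,c_j)$ and zeros elsewhere. The lookup returns the payload whose pattern is within distance $r_b/16$ of the votes, and fails if there is none. There is at most one such payload.

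Call the lookup *accurate* if at most $r_b/32$ votes are wrong. An accurate lookup has three properties.

- **(i)** If $v\in A$ has key $y$, it returns the payload of $v$ or fails. Every other pattern has at least $r_b/4$ zeros at positions lit by $v$.
- **(ii)** If $v$ is the only member with key $y$ and $(b,y)$ is not jammed, it returns the payload of $v$. The distance is at most $r_b/32+r_b/32$.
- **(iii)** If $|b|=1$, no member has key $y$, and $(b,y)$ is not jammed, it fails. At most $r_b/16$ votes are ones.

**Algorithm B.3 (Sampling at a known size).**

1. Draw $(i,y)$ uniformly from $[D]\times[N]$ and look up $(\{i\},y)$, until a lookup succeeds. Give up after $2^{L+11}$ draws.
2. Use each payload as the key of the parent block, until a top block is reached. Give up if a lookup fails.
3. Search $\Gamma$ breadth first from that block. Each returned payload supplies keys for the neighbors. Look up each top block at most once.
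4. Output an item whose walk agrees with all keys successfully looked up in step 3, if one exists.

By (3), the algorithm makes $O_\eta(L2^L+LD)=O_\eta(q)$ reads and $O(4^L)$ lookups. Given the past, a lookup is inaccurate with probability at most $2^{2r_b}p^{r_b/32}\le(4p^{1/32})^L$. Choose $p$ so that all lookups are accurate with probability at least $0.99$.

**Good starts.** Call position $i$ *bad* for $v\in A$ if another member shares $x_i(v)$, or if some block containing $i$ is jammed at the key of $v$. There are at most $2\varepsilon sD$ bad pairs $(v,i)$. Call $v$ *regular* if it has at most $D/64$ bad positions and is not an exception in Lemma B.2(3). At most $129\varepsilon s\le|A|/64$ members are irregular.

For a regular $v$, delete from $\Gamma$ the top blocks whose positions are all bad. At most a $1/64$ fraction is deleted, so one remaining component covers at least $62D/64$ positions. Property (ii) applies to $v$ at every block of this component. For each position $i$ in it that is not bad, call $(i,x_i(v))$ a *good start of $v$*. Different members have different good starts, so their total number is at least
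$$\frac{63}{64}\cdot\frac{61}{64}\,|A|D\ge\frac{15}{16}|A|D.$$

Call $(i,y)$ *live* if $y=x_i(v)$ for some $v\in A$, or if $(\{i\},y)$ is jammed. There are at most $|A|D+\varepsilon sD\le\frac{65}{64}|A|D$ live pairs. The first live pair in an infinite sequence of draws is uniform among them, so it is good with probability at least $12/13$. Each draw is live with probability at least $2^{-L-9}$. The first live draw therefore comes too late with probability at most $e^{-4}$.

Let $\mathcal G$ be the event that the first live draw is timely and good and that all lookups are accurate. Then $\mathbb P(\mathcal G)>0.89$. On $\mathcal G$, suppose this draw is a good start of $v$. The earlier draws fail by (iii). Step 2 reaches the large component by (ii). By (i), every key found in step 3 belongs to $v$, and by (ii) the whole component is read. These keys cover more than half the walk, so step 4 outputs $v$. Finally, $v$ has at most $D$ good starts, whence
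$$\mathbb P(\mathcal G,\ \text{output}=v)\le\frac{16}{15|A|}.$$

### B.4 Unknown size

Install the pools of Lemma B.1 and Appendix B.2 for every $s=2^j$ with $0\le j\le\lceil\log_2d\rceil$. Binary search with size verdicts maintains exponents $j_-<j_+$ such that $2^{j_-}/32<|A|\le2^{j_+}$, starting from $-1$ and $\lceil\log_2d\rceil$. With probability at least $0.99$, it ends with $s/64<|A|\le s$ for $s=2^{j_+}$. It uses $O_\eta(\log^2q)$ reads. Running Algorithm B.3 at this size gives a sampler.

For $s=2^{\lceil\log_2d\rceil-u}$ we have $g_s\le(1+u)g$. So (4) is $O(2^{-u}(1+u)^2)$ times the bound in Proposition 4.4. Summing over $u\ge0$ completes the proof. ∎

## C Proof of the design of optimal length

Put $K=g\log_2g$. If $d\le K$, apply Proposition 4.4 with $q=\log_2(4n)+K$; its logarithmic factor is then constant. Assume $d>K$, and let $s$ be the largest power of two not exceeding $d/K$.

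Place the items at leaves of a complete binary tree of depth $\ell_1=\lceil\log_2n\rceil$. Put $\ell_0=\log_2s$ and $B=\ell_1-\ell_0+1=O(g)$. Only the depths $\ell_0,\dots,\ell_1$ are used. A pool of nodes means the pool of all items below them. A node is *occupied* if a member of $A$ lies below it. Let $W_\ell$ count the occupied nodes at depth $\ell$.

**Samplers at every depth.** At each depth $\ell$, regard the $2^\ell$ nodes as items. Install Lemma B.1 for size $s$, and Proposition 4.4 for sets of size at most $s$ with $q=\log_2(8n)$. Each depth takes $O(sg\log g)$ pools. Together they take $O(sg^2\log g)=O(dg)$.

**The hashed tree.** At each depth $\ell>\ell_0$, also assign the nodes independently and uniformly to $16d$ new pools. This adds $O(dg)$ pools. Call a node *lit* if its new pool is lit. Define the *false* nodes recursively: an unoccupied node is false if it is lit and its parent is occupied or false.

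Fix $A$ and condition on the pools of the occupied nodes. Unoccupied nodes are then lit independently, each with probability at most $1/16$. Examine the at most $2dB$ unoccupied children of occupied nodes, and add two children to the queue whenever an examined internal node is lit. Put $u=2dB+\lceil dg\rceil+1$. If there are at least $u$ false nodes, then $u$ of the first $3u$ examinations find a lit node. This has probability at most $2^{3u}16^{-u}=2^{-u}$. By a union bound, one assignment gives $O(dg)$ occupied and false nodes for every $A$ with $|A|\le d$. Fix it.

**The search.** We have $W_{\ell_0}\le s$. Binary search with size verdicts maintains depths $\ell_-<\ell_+$ such that $W_{\ell_-}\le s$, and either $\ell_+=\ell_1+1$ or $W_{\ell_+}>s/32$. Since $W_{\ell+1}\le2W_\ell$, after $O_\eta(\log^2g)$ reads it returns, with probability at least $0.99$, a depth $\ell$ satisfying
$$W_\ell\le s,\qquad\text{and}\qquad \ell=\ell_1\ \text{ or }\ W_\ell>s/64.$$
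Run the sampler at depth $\ell$. If $\ell=\ell_1$, return its output. Otherwise explore downward from its output through lit nodes, and list the items reached.

From an occupied node, exact exploration visits only occupied and false nodes, and reaches a member of $A$. The subtrees explored from different nodes at depth $\ell$ are disjoint, so their sizes sum to $O(dg)$. The sampler's bound on individual outputs gives
$$\mathbb E[\text{size}\cdot\mathbf 1_{\mathcal G}]\le\frac2{W_\ell}\,O(dg)=O(Kg).$$
By Markov's inequality, stopping after a sufficiently large multiple of $Kg$ nodes loses probability at most $1/8$. Reading each pool $O_\eta(\log g)$ times makes the exploration exact with probability at least $0.99$.

One run thus succeeds with probability at least $3/4-1/8-0.02>1/2$. It makes $O_\eta(\log n+Kg\log g)=O_\eta(\log n+g^3)$ reads and lists $O(g^3)$ items. Two independent runs prove Proposition 4.5. ∎

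## D Proof of the resource law

*Proof of Theorem 4.1.* (a) Note that $\Phi\le t/q$. With no diagnostics, (1) applied to singletons forces $q\ge3t/4$. So $m^*\ge1$, which settles the case $t/q<32/3$. Otherwise put $s=\min\{d,\lfloor3t/(32q)\rfloor\}\ge1$. Since $\mathcal H_d\ge\mathcal H_s$, Theorem 4.3 gives
$$m^*\ge\frac s8\log_2\frac{3t}{16sq},$$
where the argument of the logarithm is at least 2. This is $\Omega(\Phi)$ if $s=d$, and $\Omega(t/q)$ otherwise.

(c) Put $q'=q/C_1$ for a large constant $C_1=C_1(\eta)$, and take $C$ large enough that $q'\ge\log_2(4t)$. Use $n=\lceil t/q'\rceil$ cells. Apply Proposition 4.4 with parameters $d'=\min\{d,n\}$ and $q'$, then query every witness in the returned cell. The cost is $O_\eta(q')$, which is at most $q$ for large $C_1$. The number of pools is as claimed because, with $g=\log_2(4+4n/d')$,
$$d'g=O\big(d\log(1+n/d)\big)=O_\eta(\Phi),\qquad\min\{\log d',g\}=O\big(1+\log\min\{d,t/d\}\big).$$

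(b) Put $x=t/(dq')$. If $x\le1$, the design in (c) has $d'=n$ and $g=3$, so it uses $O_\eta(\Phi)$ pools. If $x>1$, apply Proposition 4.5 to $n=\min\{t,\lceil dx^2\rceil\}$ cells, and scan every listed cell. Here $g=O(\log(1+x))$ and $g=O(\log t)$. There are $O_\eta(\Phi)$ pools, and the cost is
$$O_\eta\big(\log t+g^3(1+q'/x)\big)=O_\eta(\log^3t+q'),$$
because $g^3/x$ is bounded. This is at most $q$ when $C_1$, and then $C$, are large enough. ∎

*Proof of Corollary 4.2.* Let $d\le m$. The lower bound is Theorem 4.3. For the upper bound, put $q=C'((t/d)2^{-c'm/d}+\log^3t)$. If $q>t/2$, scanning costs at most $2q$. Otherwise
$$\Phi\le d\log\big(1+2^{c'm/d}/C'\big)\le(c'+1/C')m,$$
so Theorem 4.1(b) gives $m^*\le m$ for small $c'$ and large $C'$.

Now let $d\ge\min\{m+1,t\}$. The lower bound $\Omega(\log t)$ holds already for $d=1$. If $m+1\le t$, Theorem 4.3 with $m+1$ witnesses gives $\Omega(t/(m+1))$; otherwise that term is below one. For the upper bound, Proposition 4.4 with $d=n$ and $q=\log_2(4t)$ uses at most $C_2n$ pools for an absolute $C_2$. Take $n=\min\{t,\lfloor m/C_2\rfloor\}$ cells and scan the returned cell. If this makes $n=0$, scan all witnesses. ∎

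## E From discovery to a valid test

This appendix proves Theorem 3.2, following Appendix G of Anonymous (2027). Write $H=\mathcal H_d(E)$ and $\kappa=\mathrm{kl}(1-\eta,\eta)$.

**Lower bound.** Let a $\delta$-correct test have mean cost at most $T$ at every $I_A$ with $1\le|A|\le d$. A stopped change of measure against the empty state gives $\kappa T\ge\mathrm{kl}(1-\delta,\delta)=\Omega(a)$. In particular, $q=\lceil8T\rceil$ is $O_\eta(T)$.

Suppose that, for some $A$, the test accepts $S\cup Z(A)$ within $q$ queries with probability at least $1/2$. Deleting any one target from that state gives a legal null. Summing the $k$ change of measure inequalities for the first $q$ queries gives $\kappa q\ge k\,\mathrm{kl}(1/2,\delta)=\Omega(ka)$.

Otherwise, use the fact that the test accepts each $I_A$ within $q$ queries with probability at least $1-\delta-1/8\ge5/8$. By the coupling behind (1), it hits a mastered witness by then with probability at least $1/8$. Eleven truncated runs, with target responses simulated, give $H\le11q$. Thus $T=\Omega_\eta(\max\{a,\min\{ka,H\}\})$, which has the claimed order.

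**Upper bound.** We use two tests from Anonymous (2027, Lemmas D.1 and D.2).

- The likelihood ratio *check* of one node has boundaries $-\log2$ and $u$. At an unmastered node it accepts with probability at most $e^{-u}$, in mean time $O_\eta(1)$. At a mastered node it accepts with probability at least $1/2$, in mean time $O_\eta(u+1)$.
- The *direct test* of the targets errs with probability at most $\delta/2$ and has finite mean at every state. Its mean is $O_\eta(ka)$ when $S$ is mastered.

In cycle $l\ge1$, run a fresh copy of an optimal hitting policy. After each witness query, check that witness on fresh responses with $u_l=l+\log(2H/\delta)$. Accept the claim as soon as a check accepts. A legal null masters no witness, so it is accepted with probability at most $\sum_lHe^{-u_l}\le\delta/2$.

At $I_A$, each check of a mastered witness ends the run with probability at least $1/2$. A cycle therefore makes at most two such checks on average, whatever $|A|$ is. A reached cycle costs $O_\eta(H+u_l)$ in expectation and accepts with probability at least $3/8$. The total mean is $O_\eta(H+a)$.

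Finally, alternate queries between this procedure and the direct test, and stop at the first decision. The combined test is $\delta$-correct and costs $O_\eta(\min\{ka,H+a\})$ at every $I_A$ with $1\le|A|\le d$. ∎
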